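# Losing the Boltzmann ensemble in periodic Langevin simulations with flexible solvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooke and Schmidler [J. Chem. Phys. **129**, 164112 (2008)] left open whether Langevin dynamics generates the Boltzmann ensemble when it is run with standard molecular mechanics forcefields and integrators. We show that it need not, even as the step size $h$ tends to zero. We study the Brünger–Brooks–Karplus integrator without constraints in a cubic periodic box, with minimum-image bonded terms and rational mass ratios. The system has at least two molecules, all intermolecular atom pairs have Lennard-Jones repulsion, and one molecule has an angle term but no torsion, as flexible water does. For every small $h$ the simulation is geometrically ergodic. However, for any $0<\kappa<1/17$ and all sufficiently small $h$, the long-run fraction of steps with total energy at most $h^{-\kappa}$ is at most $\exp(-h^{-1-\kappa})$. The total variation distance between the stationary law and the Boltzmann distribution therefore tends to one. Replica exchange without momentum rescaling does not repair the failure. The cause is a long-lived resonance between the time step and the box, which is reached through the singularity of the angle term. The results concern infinitely long runs in exact arithmetic.

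## I. INTRODUCTION

Equilibrium averages in molecular dynamics are usually justified by two limits. A long run converges to the stationary law of the numerical scheme, and that law converges to the Boltzmann distribution as the step size decreases. Cooke and Schmidler [1] examined which isothermal algorithms can be trusted inside replica-exchange molecular dynamics (REMD), and recommended stochastic ones. Langevin dynamics with the Brünger–Brooks–Karplus (BBK) integrator [2] passed their numerical tests. They pointed out, however, that the available theorems excluded standard forcefields and integrators, and they left that case open.

The continuous-time problem has since been solved for Lennard-Jones interactions [3–5]. For discretizations, ergodicity and error bounds are known when the force is smooth on a torus or globally Lipschitz [6–8]. Explicit schemes can be transient when the force grows quickly at infinity [6,9], which is prevented by a Metropolis correction or a modified potential [10,11]. The singularities of molecular potentials are commonly set aside because trajectories are seen to stay away from them [12].

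We prove that the second limit fails for a class of ordinary solvated systems. The assumptions, listed in Sec. II, allow a flexible solute in a periodic box of flexible water, provided that all intermolecular pairs have Lennard-Jones repulsion. The BBK chain is not transient, and it has a unique stationary law $\pi_h$. But for $0<\kappa<1/17$ and small $h$,

$$\pi_h(\mathcal H\le h^{-\kappa})\le \exp(-h^{-1-\kappa}),\tag{1}$$

where $\mathcal H$ is the total energy. The Boltzmann probability of the same event tends to one. To our knowledge this is the first proof that an ergodic Langevin integrator in standard use has an inconsistent stationary law for a molecular forcefield.

The mechanism has two parts. First, a molecule that moves by a rational fraction of the box at each step visits only a fine lattice of positions. The other atoms lock into the holes of that lattice, and the repulsive forces balance the friction. Second, an angle term exerts an unbounded force at finite energy when one of its arms becomes short. We show that such a kick can carry the whole system into the locked state, and that entering is much more likely than leaving.

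The locked states are relatives of the accelerator modes of the standard map and of their dissipative counterparts [13,14]. Step-size resonances [15] and instabilities from singular bonded terms [16] are known in molecular dynamics. The comparison of entry and exit costs follows the approach of Freidlin and Wentzell [17].

After describing the algorithm, we verify ergodicity at fixed step size. We then construct the resonant states, estimate their lifetime, and bound from below the probability of reaching them. These estimates give Eq. (1) and its analog for REMD. We close with examples and with the limitations of the result.

## II. LANGEVIN MOLECULAR DYNAMICS

### A. The forcefield

Consider $N$ atoms, grouped into molecules, in the box $\mathbb T^3=\mathbb R^3/\mathbb Z^3$. The masses are $m_i$ and the mass matrix is $M$. The potential is

$$U(q)=\sum_{\{i,j\}\in\mathcal P}\varphi_{ij}(r_{ij})+\sum_{\text{angles}}k_\vartheta(\vartheta-\vartheta_0)^2+U_{\rm tor}(q)+U_0(q),\tag{2}$$

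$$\varphi_{ij}(r)=\alpha_{ij}r^{-12}-\beta_{ij}r^{-6}+\chi_{ij}r^{-1},\qquad \alpha_{ij}>0,\quad k_\vartheta>0 .$$

Here $r_{ij}$ is distance on the torus and $\mathcal P$ is the set of nonbonded pairs. The term $U_{\rm tor}$ is a Lipschitz, piecewise smooth function of finitely many torsion angles. The term $U_0$ is any Lipschitz function. It contains the harmonic bonds and any cutoff or Ewald corrections.

Each angle or torsion involves distinct atoms of one molecule. It is computed from the minimum-image vectors between consecutive atoms, which we call its *arms*. Nothing below changes if these terms are smoothly switched off when an arm is longer than $1/4$. We write $F=-\nabla U$, and a term contributes no force where it is not differentiable.

We make three assumptions.

* **(F1)** There are at least two molecules, and $\mathcal P$ contains every pair of atoms from different molecules.
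* **(F2)** Some molecule $A$ has no torsion term, and has an angle term with an arm joining two atoms, labeled 1 and 2, such that $\{1,2\}\notin\mathcal P$.
* **(F3)** The mass ratios are rational. We choose units in which the $m_i$ are integers.

Let $B$ be the set of atoms outside $A$, labeled so that $N\in B$.

Let $d(q)$ be the smallest $r_{ij}$ over $\mathcal P$. Let $D(q)$ be the minimum of 1, the lengths of the arms of all angle terms, and the altitudes of the triangles spanned by consecutive arms of a torsion. For the triangles we include all periodic images of the arms with coordinates in $[-3/4,3/4]$.

The gradient of an angle with arms $b_1,b_2$ is $O(|b_1|^{-1}+|b_2|^{-1})$. By the standard formulas [18], that of a torsion is bounded by a constant times

$$\frac{|b_1|+|b_2|}{|b_1\times b_2|}+\frac{|b_2|+|b_3|}{|b_2\times b_3|}.$$

Thus the angle and torsion forces are $O(1/D(q))$ within distance $D(q)/10$ of $q$, and

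$$|F(q')|\le C\big(d(q)^{-13}+D(q)^{-1}\big)\quad\text{if } |q'-q|\le \tfrac1{10}\min\{d(q),D(q)\}.\tag{3}$$

### B. The BBK integrator

Fix a friction $\gamma>0$ and take $0<h<2/\gamma$. Let $u_n=hM^{-1}p_{n+1/2}\in\mathbb R^{3N}$ be the displacement in step $n$. Eliminating the whole-step momenta from the BBK scheme gives

$$u_n=\lambda u_{n-1}+\tau^2M^{-1}F(q_n)+\xi_n,\qquad q_{n+1}=q_n+u_n,\tag{4}$$

where

$$\lambda=\frac{1-\gamma h/2}{1+\gamma h/2},\qquad \tau^2=\frac{h^2}{1+\gamma h/2}.$$

We put $\delta=1-\lambda$. Given the past, $\xi_n$ is centered Gaussian with covariance $2\gamma k_BT_nh^3(1+\gamma h/2)^{-2}M^{-1}$.

The state is $X_n=(q_n,u_{n-1})$, and its energy is

$$\mathcal H(X_n)=U(q_n)+\tfrac12\,p_{n-1/2}\cdot M^{-1}p_{n-1/2}.$$

We denote the conditional mean of $u_n$ by $\bar u(X_n)$. Since $U$ is bounded below, the Boltzmann distribution $\pi\propto e^{-\mathcal H/k_BT}$ is well defined.

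### C. Replica exchange

In an ordinary simulation $T_n=T$. The swap used in Ref. 1 exchanges the states of two replicas without rescaling their momenta. This is the same as exchanging their temperatures. Each replica then obeys Eq. (4) with a random temperature.

Except in Sec. III, we therefore allow $T_n$ to be any sequence in a fixed interval $[T_{\min},T_{\max}]\subset(0,\infty)$ that is determined before $\xi_n$ is drawn. Constants $c,C>0$ may depend on this interval, the system, $\gamma$, and the exponents chosen below. They do not depend on $h$.

## III. ERGODICITY AT FIXED STEP SIZE

We use Harris' theorem in the following form [19]. Suppose that a Markov kernel $P$ satisfies $PG\le\theta G+C$ for a finite function $G\ge0$ and some $\theta<1$. Suppose also that, on each sublevel set of $G$, the measures $P^2(x,\cdot)$ dominate a common nonzero measure. Then there is a unique stationary law. From every initial state the chain converges to it geometrically, and time averages of bounded functions converge almost surely to their stationary means.

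**Lemma 3.1:** *At constant temperature and for $0<h<2/\gamma$, the chain (4) is geometrically ergodic, with a unique stationary law $\pi_h$.*

**Proof:** Take $G=|\bar u|^{1/5}$. By Eq. (3), $|F|^{1/5}$ is integrable on the torus. Given $X_n$, the position $q_{n+1}$ has a wrapped Gaussian density, bounded independently of $X_n$. Since

$$\bar u(X_{n+1})=\lambda\bar u(X_n)+\lambda\xi_n+\tau^2M^{-1}F(q_{n+1}),$$

we obtain $PG\le\lambda^{1/5}G+C_h$.

Fix a ball of configurations on which $F$ is bounded. Uniformly on a sublevel set of $G$, a bounded displacement reaches this ball with density bounded below. The next displacement then has density bounded below on the unit ball. Hence $X_{n+2}$ has density bounded below on a fixed open set. □

## IV. RESONANT STATES

Fix $0<\kappa<\kappa_1<\kappa_2<1/17$. Let $K$ be a power of two with $K^9\asymp h^{-1-\kappa_2}$, and set

$$k=K^3,\qquad \varepsilon=\tau K^{17/2}.$$

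As $h\to0$,

$$\varepsilon\le h^{c},\qquad k\delta=o(\varepsilon),\qquad 1\ll hK^{10}\ll h^{-1}.\tag{5}$$

From now on $h$ is sufficiently small.

### A. Aliasing by the box

The lattice

$$\Lambda=\mathbb Z^3+\mathbb Z\,(K^{-1},K^{-2},K^{-3})$$

has basis $(K^{-1},K^{-2},K^{-3})$, $(0,K^{-1},K^{-2})$, $(0,0,K^{-1})$. Thus $K\Lambda\to\mathbb Z^3$. Let $c_K$ be half the sum of these basis vectors.

The group $\Lambda/\mathbb Z^3$ is cyclic of order $k$. Its generators are the odd multiples of the first basis vector, and they are $C/K$-dense. Let $a\in\mathbb R^3$ represent a generator, with $|a|\le1$.

Let $x$ be a configuration in which $x_1=x_2$, no other atoms coincide, and no torsion triangle is degenerate. Particular choices of $x$ and $a$ are made in Sec. V C. Choose $y$ within $C/K$ of $x$ such that

$$y_1=y_2,\qquad y_i\in\Lambda+c_K\ \ (i\in A),\qquad y_j\in\Lambda\ \ (j\in B).$$

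Write $m_A$ for the mass of $A$, $m_{\rm tot}$ for the total mass, and $e=(1,0,0)$. Define reference displacements

$$w_i=v_i+\Big(\mathbf 1_{i\in A}-\frac{m_A}{m_{\rm tot}}\Big)a,\qquad v_i=\Big(\mathbf 1_{i=1}-\frac{m_1}{m_{\rm tot}}\Big)Le .$$

Here $L$ is the multiple of $m_2m_{\rm tot}$ nearest to $\eta\tau^2K^{10}/\delta$, and $\eta>0$ is a small constant. Thus $L\asymp hK^{10}\to\infty$ and $v_i\in m_2\mathbb Z^3$. Both $v$ and $w$ carry zero total momentum. The part $v$ cannot be seen on the torus, but friction acts on it.

Introduce scaled coordinates by

$$q_n=y+nw+K^{-1}Y_n,\qquad u_{n-1}=w+\tau K^{9/2}V_n .\tag{6}$$

We discard the center-of-mass components, so that $Y$ and $V$ lie in the subspace $\sum_i m_iY_i=0$. Put $Z=(Y,V)$. We work in a ball $3\mathcal B$ about the origin on which $|Y_i-Y_j|\le1/2$.

For $i\in A$ and $j\in B$, let $x_{ijn}$ be $K$ times a shortest image of $y_i-y_j+na$. Define the $k$-periodic sequence

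$$W_n(Y)=K^{-12}\sum_{i\in A,\,j\in B}\varphi_{ij}\big(K^{-1}|x_{ijn}+Y_i-Y_j|\big),$$

and let $g=\delta Mw/(\tau^2K^{10})$. If we keep only the pair forces between $A$ and $B$, Eq. (4) becomes the map $S_n$ given by

$$V'=\lambda V-\varepsilon M^{-1}\big(\nabla W_n(Y)+g/k\big),\qquad Y'=Y+(\varepsilon/k)V'.\tag{7}$$

Relative positions within $A$, and within $B$, stay within $C/K$ of those in $x$. The omitted forces, including any change of nearest image, are therefore bounded by

$$C/r_{12}=CK/|Y_1-Y_2|.\tag{8}$$

During one period, $x_{ijn}$ runs once through the points of $K(\Lambda+c_K)$ in a cube of side $K$. It follows that $\sum_{n=0}^{k-1}\|W_n\|_{C^r}\le C_r$ for each $r$. It also follows that $\sum_{n=0}^{k-1}W_n$ converges in every $C^r$ to

$$\overline W(Y)=\sum_{i\in A,\,j\in B}\alpha_{ij}\Phi(Y_i-Y_j),\qquad \Phi(z)=\sum_{\nu\in\mathbb Z^3}\big|\nu+(\tfrac12,\tfrac12,\tfrac12)+z\big|^{-12}.$$

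Finally $g\to\eta g^0$, where $g^0_i=m_i(\mathbf 1_{i=1}-m_1/m_{\rm tot})e$. The averaged energy is

$$\mathcal E(Z)=\tfrac12V\cdot MV+\overline W(Y)+\eta g^0\cdot Y+\text{const}.$$

**Lemma 4.1:** *The ball $\mathcal B$ and constants $\eta,E>0$ can be chosen independently of $h$ so that the following hold. The function $\mathcal E$ is convex on $3\mathcal B$, with minimum zero at a point $(Y^*,0)$. Outside the interior of $\mathcal B$ it exceeds $2\mathcal E(0)$. Wherever $\mathcal E\le5E$, we have $Y_1\ne Y_2$.*

**Proof:** The function $\Phi$ has cubic symmetry, so $\nabla\Phi(0)=0$ and its Hessian at $0$ is scalar. The scalar is positive because $\Delta|z|^{-12}=132|z|^{-14}$. Thus $\overline W$ has a nondegenerate minimum at $0$ on our subspace. Choose $\mathcal B$ so that $\overline W$ is strongly convex on $3\mathcal B$.

For small $\eta$, the minimizer satisfies $Y_i^*=-c\eta f_ie+O(\eta^2)$, where

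$$\sum_j\alpha_{ij}(f_i-f_j)=m_i(\mathbf 1_{i=1}-m_1/m_{\rm tot}).$$

The sum is over $B$ when $i\in A$, and over $A$ when $i\in B$. The right side is negative unless $i=1$. Hence $f$ attains its maximum only at $1$, and $Y_1^*\ne Y_2^*$ for small $\eta$. Since $\mathcal E(0)=O(\eta^2)$, it suffices to choose first $\eta$ and then $E$ small. □

### B. A Lyapunov function

**Lemma 4.2:** *There is a $k$-periodic sequence of functions $\mathcal L_n$ on $2\mathcal B$, uniformly bounded in $C^2$, such that $\mathcal L_n=\mathcal E+o(1)$ and*

$$\mathcal L_{n+1}(S_nZ)\le\mathcal L_n(Z)-\tfrac{\delta}{2}\big(\mathcal E(Z)-o(1)\big),\tag{9}$$

*uniformly in $n$ and $Z\in\mathcal B$.*

**Proof:** Let $S^{(n)}=S_{n-1}\circ\cdots\circ S_0$. The summed bounds on $W_n$ show that $S^{(n)}$ is $O(\varepsilon)$-close to the identity in every $C^r$, for $n\le k$.

Let $\Psi$ be the map $S^{(k)}$ with $\lambda$ replaced by 1 in Eq. (7). It is symplectic, and

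$$S^{(k)}(Z)=\Psi(Z)-k\delta\,(0,V)+O(k\delta\varepsilon).$$

Moreover, $\Psi$ agrees to $O(\varepsilon^2)$ with the time-$\varepsilon$ flow of the Hamiltonian $\frac12V\cdot MV+\sum_nW_n+g\cdot Y$. By Appendix A and Eq. (5), there is a function $I$ with $I\to\mathcal E$ in $C^2$ and $I\circ\Psi-I=o(k\delta)$. Therefore

$$I\circ S^{(k)}-I=-k\delta\,V\cdot MV+o(k\delta).$$

We add the usual position–momentum cross term [6]:

$$\mathcal L=I+\frac{k\delta}{2\varepsilon}(Y-Y^*)\cdot MV .$$

Its coefficient tends to zero. Over one period,

$$\begin{aligned}\mathcal L\circ S^{(k)}-\mathcal L&=-\frac{k\delta}{2}\big(V\cdot MV+(Y-Y^*)\cdot\nabla_Y\mathcal E\big)+o(k\delta)\\&\le-\frac{k\delta}{2}\big(\mathcal E-o(1)\big),\end{aligned}$$

where the inequality uses convexity. Now define, for $0\le n\le k$,

$$\mathcal L_n\circ S^{(n)}=(1-n/k)\,\mathcal L+(n/k)\,\mathcal L\circ S^{(k)}.$$

Then $\mathcal L_0=\mathcal L_k=\mathcal L$, and the decrease is divided equally among the $k$ steps. □

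### C. Lifetime of the resonance

Call a state *resonant* if it has the form (6) for some $n$, with $Z\in\mathcal B$ and $\mathcal E(Z)\le E$.

**Lemma 4.3:** *Started from a resonant state, the chain leaves $\{Z\in\mathcal B:\mathcal E\le4E\}$ within $l$ steps with probability at most $2l\,e^{-cK^9}$.*

**Proof:** In this region $|Y_1-Y_2|\ge c$. By Eq. (8), the omitted forces change $Z$ by $O(\tau K^{-7/2})=o(\delta)$ per step. Hence

$$Z_{n+1}=S_nZ_n+o(\delta)+\zeta_n,$$

where $\zeta_n$ is conditionally centered Gaussian with covariance at most $C\delta K^{-9}$.

Extend the $\mathcal L_n$ from a neighborhood of $\mathcal B$ to the whole space, with bounded $C^2$ norms. The noise then changes the conditional mean of $\mathcal L_{n+1}$ by $O(\delta K^{-9})$. While $E<\mathcal E(Z_n)\le4E$, Eq. (9) and Gaussian concentration for Lipschitz functions give

$$\log\mathbb E\Big[e^{\theta K^9(\mathcal L_{n+1}(Z_{n+1})-\mathcal L_n(Z_n))}\,\Big|\,\text{past}\Big]\le\theta K^9\delta\big(-E/2+o(1)+C\theta\big).$$

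For a small constant $\theta>0$, the process $\exp(\theta K^9\mathcal L_n(Z_n))$ is therefore a supermartingale in that shell.

Except with probability $le^{-K^9}$, all $l$ noise terms are smaller than $h^{1/4}$, and every step of $Z$ is $o(1)$. An exit then requires a passage through the shell from $\mathcal E\le2E$ to $\mathcal E>4E$. For each of the $l$ possible starting times, optional stopping bounds the probability of this passage by $e^{-\theta EK^9}$. □

## V. REACHING A RESONANT STATE

Reaching the speed $L/h$ by noise alone would be far too improbable. We instead construct a path with three pieces. The *approach* collapses the arm 1–2. The *launch* sets all velocities in a bounded number of steps. The *descent* ends at a resonant state. We construct the pieces in reverse order.

### A. The probability of following a path

A *path* from the state $X_0$ is a sequence $q_0,\dots,q_l$ in $\mathbb R^{3N}$, where $q_0$ lifts the position of $X_0$. Given a tolerance $\rho\le h^2$, define the *cost* of step $n$, for $0<n<l$, as

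$$h^{-2}\sup_{|q-q_n|\le\rho}\big|(q_{n+1}-q_n)-\lambda(q_n-q_{n-1})-\tau^2M^{-1}F(q)\big|^2 .$$

Step 0 costs $h^{-2}|q_1-q_0-\bar u(X_0)|^2$. Thus violating Eq. (4) by $O(h)$ costs $O(1)$, and ignoring a force of size $f$ costs $O(h^2f^2)$. We take $\rho$ to be a fixed, sufficiently high power of $h$.

**Lemma 5.1:** *If a path of length $l$ has total cost $Q$, then the lifted chain stays within $\rho$ of it with probability at least $\rho^{3Nl}e^{-CQ/h}$.*

**Proof:** Suppose that the chain has done so through step $n$, and let $Q_n$ be the cost of that step. The next position is Gaussian, with covariance comparable to $h^3$ and mean within $h\sqrt{Q_n}+3\rho$ of $q_{n+1}$. It lands within $\rho$ of $q_{n+1}$ with probability at least $\rho^{3N}e^{-CQ_n/h}$. Multiply these bounds. □

**Lemma 5.2:** *Let $q_1,\dots,q_{l-1}$ be any configurations, with $l\le2/h$. Put $q_n'=q_n+h\min\{n,l-n\}z$, where $z_1,\dots,z_N$ are independent and uniform in the unit ball. With probability at least $1/2$,*

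$$\sum_{n=1}^{l-1}h^2D(q'_n)^{-2}\le C.$$

**Proof:** Write $t_n=\min\{n,l-n\}$. If $D(q_n')\le s<1$, then some atom is within $s$ of one of boundedly many points or lines determined by the other atoms. Conditioning on those atoms shows that this has probability at most $C(s/ht_n)^2$. Hence

$$\mathbb E\,(h/D(q_n'))^{4/3}\le Ct_n^{-4/3},$$

which is summable. Apply Markov's inequality and the bound $\sum b_n^2\le(\sum b_n^{4/3})^{3/2}$. □

### B. The descent

The descent starts on the singular set $Y_1=Y_2$, and it must not return there. We arrange this by starting at the lowest point of that set.

Let $(n_0,Z^0)$ minimize $\mathcal L_n(Z)$ over all $n$ and all $Z\in\mathcal B$ with $Y_1=Y_2$. Put $Z^{j+1}=S_{n_0+j}Z^j$, and define

$$q^{\rm f}=y+n_0w+K^{-1}Y^0,\qquad u^{\rm f}=w+\tau K^{9/2}V^1.$$

Atoms 1 and 2 coincide on the torus in $q^{\rm f}$, and $u^{\rm f}$ carries zero total momentum.

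**Lemma 5.3:** *There is a path of length $O(1/h)$ that leaves $q^{\rm f}$ with displacement $u^{\rm f}+O(h)$ and ends with $Z\in\mathcal B$ and $\mathcal E\le E/2$. Its steps after the initial one have total cost $O(1)$.*

**Proof:** Until $\mathcal E(Z^j)\le E/2$, Eq. (9) shows that $\mathcal L_{n_0+j}(Z^j)$ decreases by at least $ch$ per step. Its initial value is at most $\mathcal E(0)+o(1)$. The sequence therefore stays in $\mathcal B$ and reaches $\mathcal E\le E/2$ in $O(1/h)$ steps. It takes more than $k$ steps, because $\mathcal E(Z^0)>5E$ and $Z$ moves by $O(\varepsilon)$ in one period.

Project $Z^j$ orthogonally onto $\{Y_1=Y_2\}$. The projection lies in $\mathcal B$. The minimality of $(n_0,Z^0)$ and the Lipschitz bound on $\mathcal L_n$ then give $|Y^j_1-Y^j_2|\ge cjh$. By Eq. (8), the steps $j\ge2K^2$ of the corresponding path cost at most

$$C\sum_{j\ge2K^2}K^2/j^2=O(1).$$

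For the earlier steps, apply Lemma 5.2 with $l=2K^2\le k$. The omitted forces then cost $O(1)$. The shift has size $O(hK^2)=o(1/K)$. It violates the linear part of Eq. (4) by $O(h)$ at its corners and by $O(h^2)$ elsewhere. It changes the retained force terms by a total of at most

$$C\tau^2K^{14}\cdot hK^2\sum_{n=0}^{k-1}\|W_n\|_{C^2}=O(h\varepsilon^2).$$

These contributions also cost $O(1)$. □

### C. The launch

The following lemma is a version of the classical nested-interval argument for lacunary sequences. It shows that, because of friction, one very large impulse can determine several successive positions of an atom on the torus. Write $\mu=1/\lambda$ and $s_j=\mu+\dots+\mu^j$.

**Lemma 5.4:** *Fix an integer $l$ and a period $P>0$. For any $J^0,b_1,\dots,b_l\in\mathbb R^3$, there is $J$ with $|J-J^0|\le Ch^{-l}$ such that*

$$s_jJ\in b_j+P\mathbb Z^3+O(h),\qquad j=1,\dots,l.$$

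**Proof:** Treat each coordinate separately. Put $\omega=\mu-1\asymp h$ and $t=\mu J/P$. Since $s_j/\mu$ is a monic integer polynomial of degree $j-1$ in $\omega$, it suffices to prescribe $t,\omega t,\dots,\omega^{l-1}t$ modulo 1, to within $O(h)$.

Start at $t=\mu J^0/P$. For $i=l-1,\dots,0$ in turn, change $t$ by at most $\omega^{-i}$ so that $\omega^it$ has its required value. The later changes alter that value by at most $2\omega$. □

We now choose $x$ and $a$. Put $x_1=x_2=0$, and let $x_3,\dots,x_N,z\in\mathbb R^3$ be generic. Define configurations $C_1,\dots,C_N$ by the table below. The balancing atom is placed so that the center of mass equals that of $x$. Any atom $i$ not mentioned stays at $x_i$.

| Time | Placement | Balancing atom | Designated pair |
|---|---|---|---|
| $1$ | $C_1=x$ | none | $1,2$ |
| $2$ | atom 1 at $x_N$ | 2 | $1,N$ |
| $j\in B$, $3\le j<N$ | atom 1 at $x_j$, atom $N$ at $z$ | 2 | $1,j$ |
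| $j\in A$, $3\le j<N$ | atom $N$ at $x_j$, atom 1 at $z$ | 2 | $N,j$ |
| $N$ | atom 2 at $x_N$ | 1 | $2,N$ |

In each $C_n$ only the designated pair coincides, and no three atoms of $B$ are collinear. Indeed, the atoms of $B$ occupy independent generic points. The balancing atom is at a negative multiple of $x_N$, or depends on $z$ with a negative coefficient. Each unwanted event is therefore a proper algebraic condition. By scaling, we place all the $C_n$ in a ball of radius $1/20$.

We use two kinds of kick.

**Pair kicks.** For any pair in $\mathcal P$ and any $|J|\ge1$, there is a separation of length comparable to $(h^2/|J|)^{1/13}$ at which $\tau^2$ times the pair force equals $J$.

**Angle kicks.** In the configuration $x$, move atom 1 to $x_2+r\nu$, where $|\nu|=1$. As $r\to0$, the sum of the angle terms with arm 1–2 tends to a function of $\nu$. This function is a nonempty sum of quadratics, with positive leading coefficients, in the angles between $\nu$ and distinct axes $x_j$. Each summand has a conical point at one of its two poles, where the others are smooth. Hence the function is not constant.

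Fix $\nu$ off these axes where its gradient is nonzero. The force of these terms on atom 1 is then $G/r+O(1)$, with $G\ne0$. Their force on atom 2 is the opposite, up to $O(1)$, and their other forces are bounded. The same holds for nearby shapes of $A$, with $G$ depending continuously on the shape.

Angle forces rotate with the molecule. Suppose that $|J|\ge1$ and that the direction of $J$ is within $O(h^2)$ of that of $G$. We can then realize the impulse $J$ exactly, by choosing $r\asymp h^2/|J|$ and rotating $A$ through an angle $O(h^2)$.

Choose $\sigma>0$ so small that all these properties survive the $O(\sigma)$ perturbations below. Choose $a_\infty$ with $|a_\infty|\le\sigma$ and with dense multiples in $\mathbb T^3$. Take the generator $a$ within $C/K$ of $a_\infty$.

**Lemma 5.5:** *There is a path of bounded length and bounded cost with the following properties. It starts from rest at a configuration with $d\ge c$. It reaches $q^{\rm f}+O(h^2)$, and leaves that configuration with displacement $u^{\rm f}+O(h)$.*

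**Proof:** We build the path backward from its last time $l$.

*Step 1: the length.* Up to a common translation and an error $o(1)$, the configuration $q^{\rm f}$ is $x$ with $A$ translated by some vector $t$. By the density of the multiples of $a_\infty$, we can choose a bounded $l>N$ and a lift of $t$ with $|t-(l-N)a|\le\sigma$. Let $q_l$ be the corresponding lift of $q^{\rm f}$, with atoms 1 and 2 at the same point. Put $u_l=u^{\rm f}$.

*Step 2: an idealized motion.* Solve

$$Mu_n=\lambda Mu_{n-1}+f_n,\qquad q_{n+1}=q_n+u_n$$

backward in time, with the following impulses $f_n$.

* At time $l$, apply $\tau^2$ times the pair forces between $A$ and $B$. In addition, give $J$ to atom 1 and $-J$ to atom 2.
* At times $N<n<l$, apply $\tau^2$ times the pair forces between $A\setminus\{1,2\}$ and $B$.
* At time $N$, give $J'$ to atom $N$ and $-J'$ to atom 2.
* At time $j$, for $3\le j<N$, give $m_ju_{j,j}$ to atom $j$ and the opposite to its designated partner.
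* At time 2, give $J_2=m_Nu_{2,N}$ to atom $N$ and the opposite to atom 1.
* At time 1, give $J_1=m_1u_{1,1}$ to atom 1 and the opposite to atom 2.

Here the second subscript labels the atom, and $J,J'$ are still free. The total momentum is always zero. Hence the center of mass is fixed, and $u_0=0$.

Call atoms $3,\dots,N-1$ *passive*, and call atom $N$ passive at times $n\ge N$. The passive motion does not depend on $J$ or $J'$.

We claim that each nonzero passive displacement equals $w_i+o(1/K)$. This follows by backward induction. As long as it holds, the pairs whose forces are applied stay at least $1/(4K)$ apart. The errors are then $O(\tau K^{9/2}+\tau^2K^{13}+\delta L)$, which is $o(1/K)$. In particular, the impulses at times $3,\dots,N-1$ have size comparable to $L$.

*Step 3: target positions.* Set $\hat q_l=q_l$. Define $\hat q_{n,i}$ for passive atoms by subtracting $v_i$ from each nonzero displacement. Then $\hat q_{n,i}\equiv q_{n,i}$ modulo $m_2\mathbb Z^3$.

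By Step 1, after a common translation we have $\hat q_{n,i}=x_i+O(\sigma)$ for these atoms when $n\le N$. The center of mass of $\hat q_l$ is also within $O(\sigma)$ of that of $x$. The constants in these two bounds do not depend on $l$.

Complete each $\hat q_n$ so that its center of mass equals that of $\hat q_l$, as follows.

For $n\le N$, use the table, with $O(\sigma)$ adjustments. At times $3,\dots,N-1$, give the designated pair the small separation that produces the required impulse. At times $1$, $2$ and $N$, let the designated pair coincide. Atom $N$ is at $x_N$ at times 1 and 2. At time 1, atoms 1 and 2 balance the center of mass together.

For $N<n<l$, put atoms 1 and 2 at $b+m_2z'$ and $b-m_1z'$, where $b$ is their required center of mass. Choose $z'$ so that, on the torus, both are at least $c$ from each other and from all other atoms. A uniformly chosen $z'$ fails with probability $O(c^3)$, so such a choice exists.

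*Step 4: the two free impulses.* For $2\le n<N$, the quantity $m_Nq_{n,N}$ equals $s_{N-n}J'$ plus a known term. Once $J'$ is fixed, $m_1q_{n,1}$ equals $s_{l-n}J$ plus a known term, for $1\le n<l$. Two applications of Lemma 5.4 therefore give

$$q_{n,i}\in\hat q_{n,i}+m_2\mathbb Z^3+O(h)\qquad\text{for all } n \text{ and all } i\ne2 .$$

The two sequences have the same center of mass, and the masses are integers. It follows that $q_{n,2}\in\hat q_{n,2}+\mathbb Z^3+O(h)$ as well.

We can also prescribe $J$ and $J'$ to within $O(h^{-l})$. The recursion gives

$$J_1=-\mu^{l-1}J-\mu^{N-1}J'+O(L),\qquad J_2=-\mu^{N-2}J'+O(L).$$

Let $\hat G_1$ and $\hat G_l$ be the unit directions of $G$ for the shapes of $A$ in $\hat q_1$ and $\hat q_l$. With $R=h^{-l-30}$, choose

$$J=R\hat G_l+O(h^{-l}),\qquad J'=-R\mu^{1-N}\big(3\hat G_1+\mu^{l-1}\hat G_l\big)+O(h^{-l}).$$

Then $J_1=3R\hat G_1+O(h^{-l})$. All four of $J,J',J_1,J_2$ have size comparable to $R$.

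*Step 5: realizing the impulses.* Move each $q_n$ by $O(h)$ so that it agrees with $\hat q_n$ on the torus. Then make $O(h^2)$ adjustments that realize $J_2$ and $J'$ as pair kicks, and $J_1$ and $J$ as angle kicks.

At every time we now have $\tau^2F(q_n)=f_n+O(h^2)$. The changes of position violate the linear part of Eq. (4) by only $O(h)$. The large force terms have derivatives at most $h^{-C}$ in neighborhoods of radius $h^C$. For a sufficiently high power $\rho$ of $h$, each step therefore costs $O(1)$. □

### D. The approach

Define the set of states

$$\mathcal G=\big\{X=(q,u):\ |\bar u(X)|\le h^{1-\kappa_1/2},\ \ d(q)\ge h^{1/100}\big\}.$$

**Lemma 5.6:** *From any state in $\mathcal G$, the chain reaches a resonant state within $C/h$ steps with probability at least $\exp(-Ch^{-1-\kappa_1})$.*

**Proof:** Join the initial position to the start of the launch by a straight line of bounded length, in $l=\lceil1/h\rceil$ equal steps. Perturb it as in Lemma 5.2. All displacements are $O(h)$.

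We claim that $d\ge h^{1/26}$ along the whole line, with probability $1-o(1)$. This is automatic within time $ch^{1/100}$ of either end. Elsewhere, a failure implies $d\le Ch^{1/26}$ at a point of a time grid of spacing $h^{1/26}$. The probability of this is at most

$$Ch^{-1/26}\big(h^{1/26}/h^{1/100}\big)^3=o(1).$$

Choose a perturbation that satisfies both this bound and the conclusion of Lemma 5.2.

Step 0 costs $O(h^{-\kappa_1})$. By Eq. (3), the forces along the remaining steps cost

$$C\sum_n h^2\big(d(q_n)^{-26}+D(q_n)^{-2}\big)=O(1).$$

Friction and the middle corner also cost $O(1)$.

Append the paths of Lemmas 5.5 and 5.3, changing their lifts as needed. Each junction costs $O(1)$. The complete path has length $O(1/h)$ and cost $O(h^{-\kappa_1})$, and following it to within $\rho$ produces a resonant state. Lemma 5.1 gives the result. □

## VI. FAILURE TO GENERATE THE BOLTZMANN ENSEMBLE

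### A. A single simulation

**Theorem 6.1:** *Let the forcefield (2) satisfy (F1)–(F3), and let $0<\kappa<1/17$. There is $h_0>0$ such that, for every $0<h<h_0$, every initial state, and every temperature sequence allowed in Sec. II C, the BBK chain (4) satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbf 1\{\mathcal H(X_j)\le h^{-\kappa}\}\le\exp(-h^{-1-\kappa})\quad\text{almost surely.}$$

*At constant temperature, the stationary law obeys Eq. (1), and*

$$\lim_{h\to0}\ \sup_S|\pi_h(S)-\pi(S)|=1 .$$

**Proof:** We first bound the frequency of visits to $\mathcal G$. Let $l_0=O(1/h)$ and $p=\exp(-Ch^{-1-\kappa_1})$ be given by Lemma 5.6. With the constant $c$ of Lemma 4.3, put $l_1=\lfloor e^{cK^9}/4\rfloor$.

The region in Lemma 4.3 is disjoint from $\mathcal G$, because there $\bar u_1-\bar u_2=\lambda Le+o(1)$. Let $t_1$ be the first visit to $\mathcal G$, and let $t_{i+1}$ be the first visit after $t_i+l_0$. If one of these times is infinite, the frequency of visits is zero.

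Given the history at a finite $t_i$, Lemmas 5.6 and 4.3 show that $t_{i+1}-t_i\ge l_1$ with probability at least $p/2$. The strong law for bounded martingale differences gives $\liminf t_i/i\ge pl_1/2$. Each interval $[t_i,t_{i+1})$ contains at most $l_0+1$ visits. The upper frequency of $\mathcal G$ is therefore at most

$$\frac{2(l_0+1)}{pl_1}\le\exp(-ch^{-1-\kappa_2}).\tag{10}$$

Now suppose that $\mathcal H(X_{n+1})\le h^{-\kappa}$. Every term of $U$ is bounded below, so $|u_n|\le Ch^{1-\kappa/2}$ and $d(q_{n+1})\ge ch^{\kappa/12}$. Hence $d(q_n)\ge h^{1/100}$.

If also $X_n\notin\mathcal G$, it follows that $|\xi_n|\ge\frac12h^{1-\kappa_1/2}$. This event has conditional probability at most $\exp(-ch^{-1-\kappa_1})$, and the same strong law bounds its frequency. Adding this bound to Eq. (10) proves the first assertion.

At constant temperature, Lemma 3.1 identifies the limiting frequency with $\pi_h(\mathcal H\le h^{-\kappa})$. This proves Eq. (1). The last assertion follows because $\pi(\mathcal H\le h^{-\kappa})\to1$. □

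### B. Replica exchange

**Corollary 6.2:** *Under (F1)–(F3), run BBK replicas at $r$ fixed temperatures, and swap their states $X_n$ without rescaling momenta. Let $0<\kappa<1/17$ and let $h$ be sufficiently small. For any swap schedule and acceptance rule, the upper long-run fraction of steps at which some replica has energy at most $h^{-\kappa}$ is almost surely at most $r\exp(-h^{-1-\kappa})$.*

**Proof:** Follow each state through the swaps. It obeys Eq. (4) with a temperature sequence allowed in Sec. II C. Apply Theorem 6.1 to each of the $r$ sequences. □

## VII. EXAMPLES

### A. Flexible water

The CHARMM version of TIP3P water places Lennard-Jones sites on all three atoms [20]. With flexible bonds and angle, it satisfies (F2), with atoms 1 and 2 forming an O–H bond. Tabulated masses are rational. Theorem 6.1 therefore applies to any cubic box containing two or more such molecules, at any positive temperature and friction.

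### B. Solvated alanine dipeptide

Ref. 1 simulated alanine dipeptide without solvent. Place it in a cubic periodic box with at least one flexible water molecule, and give every intermolecular pair a Lennard-Jones term. Then Theorem 6.1 and Corollary 6.2 apply. The same is true for any larger flexible solute with a potential of the form (2).

The resonant states also distort configurations severely. Section IV allows any nondegenerate conformation of the solute. From a corresponding resonant state, Lemma 4.3 keeps the solute within $O(1/K)$ of that conformation, up to translation, for $\exp(h^{-1-\kappa})$ steps with probability tending to one. Over that time, its Ramachandran plot shrinks to a single prescribed point.

## VIII. DISCUSSION

For the systems considered here, the question raised in Ref. 1 has a two-part answer. The BBK chain is ergodic, but its equilibrium does not approach the Boltzmann ensemble. The bounded continuous observable $\max\{0,\min\{1,E_0-\mathcal H\}\}$ has Boltzmann average close to one when $E_0$ is large. Its stationary BBK average tends to zero. No error bound for stationary averages that vanishes with $h$ can therefore cover these forcefields without a change to the algorithm or the potential.

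The theorem does not show that simulations of practical length are inaccurate. The threshold $h_0$ is very small, our entry probability is tiny, and a production code would normally stop at the first large kick. It does show that a justification of such simulations must rest on a finite time horizon, or on conditioning that the run remains stable. A Metropolis correction, as recommended in Ref. 1, leaves $\pi$ exactly invariant and avoids the problem.

Several questions remain open. We have not identified the states that dominate $\pi_h$, and the theorem does not determine its configurational marginal. The proof uses both the periodic box and a singularity at finite energy. It does not cover pure Lennard-Jones fluids, rigid water, or simulations in vacuum. It also does not cover swaps that rescale momenta [21], which would move a replica out of resonance.

## APPENDIX A: THE MODIFIED HAMILTONIAN

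Lemma 4.2 uses a standard fact from backward error analysis [22,23]. We give the short proof, since uniformity in $K$ is needed.

Suppose that, on a ball, a symplectic map $\Psi$ agrees to $O(\varepsilon^2)$ with the time-$\varepsilon$ flow of a Hamiltonian $I_1$. Assume that this estimate and the bounds on $I_1$ are uniform in every $C^r$. Then, for every fixed $j$, there is a function $I_j=I_1+O(\varepsilon)$ on a slightly smaller ball whose time-$\varepsilon$ flow $\Phi_j$ satisfies $\Psi=\Phi_j+O(\varepsilon^{j+1})$. In particular,

$$I_j\circ\Psi-I_j=O(\varepsilon^{j+1}).$$

The case $j=1$ is the hypothesis. Given the statement for $j$, write $\Phi_j^{-1}\circ\Psi=\mathrm{id}+\varepsilon^{j+1}b$, where $b$ is bounded in every $C^r$. This map preserves the symplectic form $\Omega$, so the one-form $\Omega(b,\cdot)$ is closed up to $O(\varepsilon^{j+1})$. The homotopy formula in the Poincaré lemma gives a function $G_j$, bounded in every $C^r$, whose Hamiltonian vector field is $b+O(\varepsilon^{j+1})$. Then $I_{j+1}=I_j+\varepsilon^jG_j$ has the required property.

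Because $\varepsilon\le h^c$, some fixed $j$ makes $\varepsilon^{j+1}=o(k\delta)$.
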